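\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\thetatwo}{\ensuremath{\Theta_2^p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\prob}[3]{\par\smallskip\noindent{\bf Name:} #1\par\noindent{\bf Given:} #2\par\noindent{\bf Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{When Young Score Is Harder Than Winner:\\ A Classification of Ballot Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra showed that under dichotomous preferences Young winners can be found in polynomial time, although the Young score problem is NP-complete. We extend their theorem to a classification of all ballot formats. A ballot format specifies which sequences of indifference-class sizes a vote may have, and is required only to be closed under deleting candidates. For every fixed format we classify both problems up to polynomial-time Turing equivalence. According to explicit criteria, the score problem is in P, equivalent to Exact Matching, or NP-complete. Assuming $\p\neq\np$, the winner problem is equivalent to the score problem with exactly one family of exceptions: the formats in which all votes over sufficiently many candidates are dichotomous and voters may approve three candidates or veto four. We also show that the winner problem is \thetatwo-complete already when voters rank only their top three candidates. For some other formats it is NP-hard and coNP-hard, but not \thetatwo-complete unless the polynomial hierarchy collapses.
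\end{abstract}

\section{Introduction}

Young's election system~\cite{young} scores a candidate by the largest number of voters among whom that candidate is a weak Condorcet winner. For total orders the score problem is NP-complete and the winner problem is \thetatwo-complete~\cite{rsv,bbhh}. Fitzsimmons and Hemaspaandra~\cite{fh} discovered that the two problems come apart for dichotomous preferences, where the score problem stays NP-complete while the winner problem drops to P. They also showed that the winner problem is \thetatwo-complete for trichotomous preferences, and they found no other such separation among the settings they classified.

Dichotomous and trichotomous votes are just two of many ways to design a ballot. Voters may be asked to rank their top few candidates, to name a best and a worst candidate, or to strike out a few names, and they may be given a choice among such options. We consider all of these designs at once. A \emph{ballot format} is any restriction on the sizes of the successive indifference classes of a vote that is closed under deleting candidates.

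Our main result, Theorem~\ref{t:main}, gives the complexity of Young score and Young winner, up to Turing equivalence, for every fixed ballot format. It contains the dichotomous and trichotomous theorems above as special cases, and it turns the separation into a characterization. If $\p\neq\np$, then winner is easy and score is hard if and only if all votes over sufficiently many candidates are dichotomous and the format allows three approvals or four vetoes. In every other format the two problems are Turing equivalent.

The complexity of a format is not the maximum of the complexities of its parts. Ranking the top two candidates, ranking the bottom three, and vetoing three each give polynomial-time problems. If voters may choose between the second and third of these, the score problem is NP-complete. If they may choose between the first and second, both problems are equivalent to Exact Matching. Table~\ref{tbl} lists these and other examples.

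\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Each voter may & YoungScore & YoungWinner\\ \hline
approve $\le2$ or veto $\le3$ & P & P\\
approve $\le k$, for $k\ge3$ & NP-complete & P\\
veto $\le k$, for $k\ge4$ & NP-complete & P\\
rank the top $\le2$ or veto $\le3$ & P & P\\
approve $\le2$ or rank the bottom $\le3$ & P & P\\
rank the top $\le2$ or the bottom $\le3$ & Exact Matching & Exact Matching\\
veto $\le3$ or rank the bottom $\le3$ & NP-complete & NP- and coNP-hard, in BH\\
rank the top $\le k$, for $k\ge3$ & NP-complete & \thetatwo-complete
\end{tabular}
\caption{Some cases of Theorems~\ref{t:main} and~\ref{t:bh}. Unmentioned candidates are tied. BH is the Boolean hierarchy.}
\label{tbl}
\end{table}

The closest earlier classifications concern control by deleting voters, since Young score is this control problem for weak Condorcet winners. For dichotomous votes it is control for approval voting (see~\cite{hhr}). Lin~\cite{lin} showed that control by deleting voters is NP-complete for $k$-approval when $k\ge3$ and for $k$-veto when $k\ge4$, and in P for smaller $k$. So these two thresholds for the score problem are due to Lin. Hemaspaandra and Schnoor~\cite{hs}, building on~\cite{hhs}, extended them to a dichotomy for pure scoring rules. Those results do not cover our setting, where pairwise margins need not be differences of scores and one election may mix several kinds of ballots, and they do not address Young winners. Equivalences between voting problems and Exact Matching were first found by Fitzsimmons and Hemaspaandra~\cite{fh22}, for control of scoring rules. A different line of work restricts how the votes relate to one another (see~\cite{elp}). For example, Faliszewski, Karpov, and Obraztsova~\cite{fko} prove hardness of Young score for group-separable elections. Such restrictions are not ballot formats, and our characterization makes no claim about them.

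\section{Preliminaries}

An election has a set $C$ of $m$ candidates and a list $V$ of $n$ voters, each of whom casts a weak order over $C$. The \emph{margin} $M(x,y)$ is the number of voters who strictly prefer $x$ to $y$ minus the number who strictly prefer $y$ to $x$. Candidate $p$ is a weak Condorcet winner if $M(c,p)\le0$ for all $c$. The Young score of $p$ is the largest size of a possibly empty set of voters among whom $p$ is a weak Condorcet winner. We write $\del(p)$ for $n$ minus this score. Since deleting a voter changes a margin by at most one,
\begin{equation}\label{e:margin}
\del(y)\ge M(x,y)\quad\text{for all }x,y.
\end{equation}

When $p$ is fixed, we represent a voter $v$ by a vector $u_v$ indexed by $C-\{p\}$. The entry $u_v(c)$ is $1$, $0$, or $-1$ according as $v$ ranks $c$ above, with, or below $p$. The \emph{load} of a set of voters is the sum of their vectors. So $p$ is a weak Condorcet winner among $S$ if and only if the load of $S$ is at most $0$. Vector inequalities are coordinatewise, $e_c$ is a unit vector, and $\one$ is the all-ones vector.

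The \emph{shape} of a vote is the sequence of the sizes of its indifference classes, from best to worst. A \emph{ballot format} $\F$ is a set of shapes that is closed under deleting a candidate, i.e., under decreasing an entry by one and dropping it if it becomes zero. An $\F$-election is one in which all shapes are in $\F$. The format is fixed and is not part of the input.\footnote{By Higman's lemma~\cite{higman}, $\F$ has finitely many minimal excluded shapes, so $\F$-elections can be recognized in polynomial time.}

\prob{$\F$-YoungScore}{An $\F$-election, a candidate $p$, and an integer $k$.}{Does $p$ have Young score $k$ or more?}
\prob{$\F$-YoungWinner}{An $\F$-election and a candidate $p$.}{Is $\del(p)\le\del(c)$ for every candidate $c$?}

The score problem is in NP. The winner problem can be solved by parallel queries to the score problem, so it is in \thetatwo, the class of problems solvable in polynomial time with parallel access to NP. Hardness refers to many-one reductions, and all reductions run in polynomial time. We also need the following problem~\cite{py}, which is in RP~\cite{mvv} and is not known to be in P (see~\cite{du,goel} for recent progress).

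\prob{Exact Matching}{A graph in which some edges are red, and an integer $j$.}{Is there a perfect matching with exactly $j$ red edges?}

Our algorithms use the following known results.

\begin{lemma}\label{l:matching}
Consider maximizing or minimizing $\sum_i x_i$ over 0/1 vectors $x$, subject to linear equations and inequalities whose matrix is integral and has columns of $\ell_1$-norm at most $2$.
\begin{enumerate}
\item[(a)] This is solvable in polynomial time~\cite{ej},~\cite[Theorem~36.1]{schrijver}.
\item[(b)] With a fixed number of further equations with 0/1 coefficients, it Turing-reduces to Exact Matching~\cite[Section~2.3]{ll}.
\end{enumerate}
\end{lemma}

For (b), one treats the objective as one more equation and applies the standard reduction to perfect matching. The extra equations are then merged into a single equation with polynomially bounded weights, and the weights are removed by subdividing edges.

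\section{Ballot Formats}

Let $\alpha$ and $\beta$ be possibly empty sequences of positive integers, with sums $|\alpha|$ and $|\beta|$. We say that $\F$ \emph{allows the pattern} $[\alpha,*,\beta]$ if $(\alpha,j,\beta)\in\F$ for all $j\ge1$. The class marked $*$ is the \emph{bulk}, and we use $*$ in the same way when writing votes. For example, $[3,*]$ approves three candidates, and the vote $(a>c>*)$ has pattern $[1,1,*]$. Deleting candidates outside the bulk of an allowed pattern gives an allowed pattern. We call $[*,1,2]$ and $[*,1,1,1]$ the \emph{heavy} patterns.

A format $\F$ is \emph{hard} if at least one of the following holds.
\begin{description}
\item[(H1)] $\F$ contains the shapes of all total orders.
\item[(H2)] $\F$ allows a pattern $[\alpha,*,\beta]$ with $\alpha$ nonempty and $|\alpha|+|\beta|=3$.
\item[(H3)] $\F$ allows a pattern $[*,\beta]$ with $|\beta|=4$, or allows $[*,2,1]$, or allows both $[*,3]$ and a heavy pattern.
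\end{description}
It is \emph{borderline} if it is not hard and allows both $[1,1,*]$ and a heavy pattern. All other formats are \emph{easy}. A format is \emph{almost dichotomous} if only finitely many of its shapes have more than two entries.

\begin{theorem}\label{t:main}
Let $\F$ be a ballot format.
\begin{enumerate}
\item If $\F$ is easy, then $\F$-YoungScore and $\F$-YoungWinner are in \p.
\item If $\F$ is borderline, then both problems are Turing equivalent to Exact Matching.
\item If $\F$ is hard, then $\F$-YoungScore is \np-complete. In this case $\F$-YoungWinner is in \p\ if $\F$ is almost dichotomous, and is both \np-hard and {\rm coNP}-hard otherwise. It is \thetatwo-complete if $\F$ is not almost dichotomous and satisfies (H1) or (H2).
\end{enumerate}
\end{theorem}

An almost dichotomous format is hard exactly when it allows $[3,*]$ or $[*,4]$. This gives the characterization.

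\begin{corollary}
If $\F$ is almost dichotomous and allows $[3,*]$ or $[*,4]$, then $\F$-YoungWinner is in \p\ and $\F$-YoungScore is \np-complete. For every other ballot format the two problems are Turing equivalent.
\end{corollary}

The next three sections prove Theorem~\ref{t:main}. Elections with a bounded number of candidates cause no difficulty: they have boundedly many distinct votes, and we can try every number of copies of each. The following lemma describes the other elections.

\begin{lemma}\label{l:large}
Suppose that $\F$ does not satisfy (H1).
\begin{enumerate}
\item[(a)] If $\F$ is not hard, then every shape in $\F$ with sufficiently many candidates belongs to an allowed pattern that has $|\alpha|+|\beta|\le2$, or is $[*,3]$, or is heavy.
\item[(b)] If $\F$ is not almost dichotomous, then it allows $[1,1,*]$, $[1,*,1]$, or $[*,1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
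Since (H1) fails, there is an $h$ such that every shape in $\F$ has at most $h$ entries. There are finitely many patterns with $|\alpha|+|\beta|\le4$. If such a pattern is not allowed, then $(\alpha,j,\beta)\notin\F$ for all large $j$. In a shape of $\F$ with $m$ candidates, take a class of size at least $m/h$ as the bulk. If $m$ is large enough, then every pattern obtained by retaining at most four candidates outside the bulk is allowed.

For (a), failure of (H2) gives $|\alpha|+|\beta|\le2$ when $\alpha$ is nonempty. Failure of (H3) gives $|\beta|\le3$ and $\beta\ne(2,1)$ when $\alpha$ is empty. For (b), take a large shape with at least three classes and retain two candidates from different classes outside the bulk.
\end{proof}

\section{Easy Formats}

We prove the upper bounds for easy and borderline formats together. They carry over to the winner problem by computing all scores.

\begin{theorem}\label{t:alg}
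$\F$-YoungScore is in \p\ if $\F$ is easy, and Turing-reduces to Exact Matching if $\F$ is borderline.
\end{theorem}

\begin{proof}
We may assume that Lemma~\ref{l:large}(a) applies. The position of $p$ divides the voters into four types.
\begin{description}
\item[Harmless.] $p$ is in the top class, so $u_v\le0$.
\item[Runner-up.] The vote is $(a>p>*)$, so $u_v=2e_a-\one$.
\item[Sparse.] $p$ is in the bulk, which is not the top class. Then $u_v$ is $e_a$, $e_a+e_c$, or $e_a-e_c$.
\item[Dense.] $p$ is below the bulk. Then $u_v=\one-w_v$, where $w_v$ is $0$, $e_a$, $2e_a$, $e_a+e_c$, or $2e_a+2e_c$.
\end{description}
Here $a\ne c$. A dense voter with $w_v=2e_a+2e_c$ is \emph{heavy}. Heavy voters come from heavy patterns, and $w_v=e_a+e_c$ comes only from $[*,3]$. Since (H3) fails, these two kinds do not occur together. The \emph{support} of a sparse voter is the support of $u_v$, and that of a dense voter is the support of $w_v$.

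An optimal set of voters contains all harmless voters. The runner-up voters that it omits all cast the same vote, because two different runner-up vectors have sum at most $0$. So we can guess which voters of these two types are kept. (To guess means to try all of polynomially many possibilities.) It remains to find a largest set of sparse and dense voters whose load is at most a given vector $b$. Call a set with load at most $b$ \emph{feasible}. If $\F$ does not allow $[1,1,*]$, there are no runner-up voters and $b\ge0$.

Among the largest feasible sets, let $S$ have the fewest dense voters. Let $R$ be the set of dense voters in $S$, and let $U$ be the set of sparse voters not in $S$. We prove the next lemma after completing the algorithm.

\begin{lemma}\label{l:exchange}
If $|U|\ge2$, then some set $X$ of at most $24$ candidates meets every nonempty support of a voter in $R$. If also $b\ge0$, then $X$ can be chosen so that, in addition,
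\begin{enumerate}
\item[(i)] $X$ contains the support of every heavy voter in $R$, or
\item[(ii)] $X$ meets the support of every voter in $U$.
\end{enumerate}
\end{lemma}

We guess $t=|R|$, run the procedures below, and take the best result. Each procedure considers only feasible sets.

\smallskip\noindent\emph{Case 1: $|U|\le1$.} Guess $U$. We then need exactly $t$ dense voters whose vectors $w_v$ sum to at least a known vector $d$. As $w_v\ge0$, it suffices to find a smallest set of dense voters with this sum property, which we call a cover, and pad it. Without heavy voters, Lemma~\ref{l:matching}(a) finds one.

With heavy voters, each $w_v$ is a unit vector or is \emph{even}, i.e., has entries in $\{0,2\}$. Let $\Omega$ be the sum of the even vectors of all dense voters. If a cover uses $e_a$ but omits an even vector with a $2$ at $a$, we can exchange the two. So some smallest cover uses $e_a$ only if it uses all even vectors with a $2$ at $a$. It therefore has exactly $\max(0,d(a)-\Omega(a))$ copies of $e_a$, for each $a$. Fix these copies. Halving the even vectors and the remaining demands, rounding up, gives an instance of Lemma~\ref{l:matching}(a).

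\smallskip
In the other cases we guess $X$ and discard the dense voters whose support is nonempty and disjoint from $X$.

\smallskip\noindent\emph{Case 2: (i) holds.} Discard also the heavy voters whose support is not inside $X$. Group the remaining dense voters by the restriction of $w_v$ to $X$. There are boundedly many groups. Guess how many voters are kept from each, with total $t$, and impose these numbers as equations on 0/1 variables, one variable per voter.

The dense load on $X$ is now a known constant. At $c\notin X$ it is $t$ minus the sum of $w_v(c)$ over the kept dense voters. After constants are moved to the right-hand side, the column of a dense voter has a $1$ in its group equation and at most one other nonzero entry, which is $-1$. Sparse columns also have $\ell_1$-norm at most $2$. So Lemma~\ref{l:matching}(a) applies.

\smallskip\noindent\emph{Case 3: (ii) holds.} Keep all sparse voters whose support is disjoint from $X$. Every undecided voter has at most one support candidate outside $X$. Group these voters by that candidate, with one more group for those who have none. A group has boundedly many distinct vectors, so there are polynomially many different selections from it. Given $t$, the constraint at $c\notin X$ depends only on the selection from the group of $c$. We process the groups by dynamic programming, recording the load on $X$, the number of kept voters, and the number of kept dense voters. There are polynomially many states.

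\smallskip
If $\F$ is easy, then either there are no heavy voters, so that (i) holds vacuously, or $b\ge0$. Thus the three cases are exhaustive.

If $\F$ is borderline and $|U|\ge2$, we proceed as in Case 2 but retain all heavy voters whose support meets $X$. Apart from the boundedly many group equations, every column still has $\ell_1$-norm at most $2$. So Lemma~\ref{l:matching}(b) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exchange}]
Two dense voters with disjoint supports have load at least $0$ everywhere, and load $2$ outside their supports.

Let $X_0$ be the union of the supports of two voters in $U$. Their load is at most $2$ on $X_0$ and is $0$ elsewhere. Suppose two voters in $R$ had supports disjoint from each other and from $X_0$. Replacing them by the two voters from $U$ would preserve feasibility and size, contradicting the choice of $S$. So, by adding at most one support to $X_0$, we obtain a set $X_1$ of at most six candidates that meets every nonempty support in $R$. This proves the first statement.

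Now let $b\ge0$. If each $x\in X_1$ lies in at most three distinct supports of heavy voters in $R$, adding these supports to $X_1$ gives (i) with $|X|\le24$. Otherwise there is an $x$ such that $R$ has heavy voters with supports $\{x,c\}$ for four different $c$. We find a set $Q\subseteq S$, consisting of two dense voters and at most two sparse voters, such that $S-Q$ is feasible.

If some $v\in R$ does not have $x$ in its support, let $Q$ consist of $v$ and one of the four heavy voters whose support is disjoint from that of $v$. Then $Q$ has nonnegative load.

Otherwise, every voter $v\in S$ with $u_v(x)=1$ is sparse. Put two such voters in $Q$, or all of them if there are fewer than two. Their supports contain at most two candidates besides $x$. Add two of the four heavy voters, with supports $\{x,c\}$ and $\{x,c'\}$, such that $c$ and $c'$ are not among these candidates. The load of $Q$ is $0$ at $c$ and $c'$, and is at least $2-2=0$ at all other candidates except possibly $x$. If $Q$ has two sparse voters, its load at $x$ is $0$. If it has fewer, no voter of $S-Q$ has a positive entry at $x$, so the load of $S-Q$ at $x$ is at most $0\le b(x)$. Thus $S-Q$ is feasible.

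Let $Y$ be the union of the supports in $Q$, so $|Y|\le5$. Outside $Y$, the load of $S-Q$ is at most $b-2\cdot\one$. If $U$ had four voters with pairwise disjoint supports avoiding $Y$, we could add them to $S-Q$. The result would be feasible, at least as large as $S$, and have fewer dense voters. So a maximal family of such supports has at most three members. Adding them and $Y$ to $X_1$ gives (ii) with $|X|\le17$.
\end{proof}

\section{Hard Formats}

The easy half of part 3 of Theorem~\ref{t:main} is the observation from~\cite{fh}. With dichotomous votes, margins are differences of approval counts. So a weak Condorcet winner exists, and the Young winners are exactly the weak Condorcet winners. Hence $\F$-YoungWinner is in P for almost dichotomous $\F$.

Under (H1), the claims follow from the NP-completeness of YoungScore and the \thetatwo-completeness of YoungWinner for total orders~\cite{rsv,bbhh} (see also~\cite[Section~3.1]{fh}). So we assume in this section that (H1) fails.

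Every vote that we construct has a designated bulk. Let $\varphi(c)$ be the number of votes with $c$ above the bulk minus the number with $c$ below it, and define $\kappa$ by
\begin{equation}\label{e:potential}
M(x,y)=\varphi(x)-\varphi(y)+\kappa(x,y).
\end{equation}
A vote contributes to $\kappa(x,y)$ only if both $x$ and $y$ are outside its bulk. If they are on the same side, it contributes what it contributes to $M(x,y)$. If $y$ is above the bulk and $x$ is below, it contributes $1$.

A \emph{lift} $(c>*)$ raises $\varphi(c)$ by one, and a \emph{veto} $(*>c)$ lowers it by one. Neither changes $\kappa$. A \emph{tilt} $T(x,y)$ is one of the votes
\[
(x>y>*),\qquad (y>*>x),\qquad (*>x>y),
\]
each of which contributes $1$ to $\kappa(x,y)$. Each construction uses a single kind of tilt. By Lemma~\ref{l:large}(b), some kind is allowed whenever $\F$ is not almost dichotomous.

To \emph{attach a $K$-cycle} to $c$, we add two new candidates $c',c''$, the \emph{helpers} of $c$, and $K$ copies each of $T(c,c')$, $T(c',c'')$, and $T(c'',c)$. The only other votes with a helper outside the bulk will be lifts and vetoes. By \eqref{e:margin} and \eqref{e:potential}, if the values of $\varphi$ at $c,c',c''$ differ by at most $\delta$, then
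\begin{equation}\label{e:cycle}
\del(c),\ \del(c'),\ \del(c'')\ \ge\ K-\delta.
\end{equation}
The use of a three-cycle to keep a candidate from winning comes from the trichotomous reduction in~\cite{fh}. Prescribing margins one pair at a time goes back to McGarvey~\cite{mcgarvey}. Since any voter may be deleted, we have to show in each construction that the auxiliary votes offer no cheaper deletions.

\subsection{Formats Satisfying (H2)}

\begin{theorem}
If $\F$ satisfies (H2), then $\F$-YoungScore is \np-complete. If, in addition, $\F$ is not almost dichotomous, then $\F$-YoungWinner is \thetatwo-complete.
\end{theorem}

\begin{proof}
Fix an allowed pattern $[\alpha,*,\beta]$ as in (H2), and let $\tau$ denote the vertex cover number. Deciding whether $\tau(G_p)\le\tau(G_r)$ for two graphs is \thetatwo-complete~\cite{wagner,sv}. By adding a suitable star to each, we may assume that both have $q$ edges. As in~\cite{rsv,fh}, two candidates $p$ and $r$ will each encode one graph.

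For $o\in\{p,r\}$ we build a 2-CNF formula $\Phi_o$. A vertex $s$ of $G_o$ of degree $d\ge1$ gets variables $s_1,\dots,s_d$, one per incident edge, and \emph{chain clauses} $(\neg s_1)$ and $(s_{i-1}\vee\neg s_i)$ for $2\le i\le d$. Each edge gets an \emph{edge clause}, the disjunction of its two variables. There are $2q$ variables.

The minimum number of violated clauses is $\tau(G_o)$. Indeed, making exactly the variables of a minimum vertex cover true violates one clause per vertex of the cover. Conversely, under any assignment, each vertex with a true variable has a violated chain clause. These vertices, together with one endpoint for each violated edge clause, form a vertex cover.

Let $Z_o$ be the set of variables and clauses of $\Phi_o$. The members of $Z=Z_p\cup Z_r$ will be candidates. Each clause is either \emph{covering} or \emph{packing}. If $|\alpha|=3$, all are covering. If $|\alpha|=2$, chain clauses are covering and edge clauses are packing. If $|\alpha|=1$, all are packing. For each variable $x$ and each truth value there is a \emph{value vote}:
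\begin{itemize}
\item above the bulk are $x$ and the covering clauses whose $x$-literal this value makes true;
\item below the bulk are the packing clauses whose $x$-literal this value makes false.
\end{itemize}
A variable occurs positively in one edge clause and at most one chain clause, and negatively in one chain clause. So a value vote has at most $|\alpha|$ candidates above the bulk and at most $|\beta|$ below, and we can order them according to an allowed pattern. Its \emph{value vector}, indexed by $Z_o$, is $1$ above the bulk, $-1$ below, and $0$ elsewhere.

Let $\sigma(c)=1$ for variables and covering clauses, and let $\sigma(c)=1-j$ for a packing clause with $j$ literals. A multiset of value vectors and unit vectors of clauses is \emph{sufficient} for $\Phi_o$ if its sum is at least $\sigma$ on $Z_o$.

\smallskip\noindent\emph{Claim.} The minimum size of a sufficient multiset is $2q+\tau(G_o)$, and it is attained without repetitions.

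\smallskip
The $2q$ value vectors of an assignment meet the bound $\sigma$ except at violated clauses, where they fall short by one. This gives the upper bound. Conversely, a sufficient multiset contains a value vector of every variable. Designate one for each variable, choosing ``true'' if it is present. This defines an assignment. Each violated clause needs an undesignated vector that is positive at that clause. Copies of designated vectors are not positive there, so this vector is a unit vector or a ``false'' vector. Either kind is positive at no more than one clause. Hence there are at least $\tau(G_o)$ undesignated vectors, which proves the claim.

Let $K=2|Z|+2$.

\smallskip\noindent\emph{Case 1: $\F$ allows $[1,1,*]$ or $[1,*,1]$.} We use tilts with one of these patterns, and choose $[1,*,1]$ if $\beta$ is nonempty. Start with all value votes, one lift of each clause, a $K$-cycle attached to each $c\in Z$, and one tilt $T(c,o)$ for each $o\in\{p,r\}$ and each $c\in Z_o$ with $\sigma(c)=1$.

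Let $\varphi_0$ be one more than the current maximum of $\varphi$. We add votes so that $\varphi(c)=\varphi_0+\min(\sigma(c),0)$ on $Z$ and $\varphi(c)=\varphi_0$ elsewhere. If $\beta$ is empty, lifts suffice. If $\beta$ is nonempty, first raise each variable by repeating its ``true'' vote. Then adjust the clauses by lifts and vetoes, and raise $p$, $r$, and the helpers by lifts.

By \eqref{e:potential}, $M(c,p)=\sigma(c)$ on $Z_p$ and $M(c,p)\le0$ elsewhere. Deleting the value votes and lifts given by the claim shows that $\del(p)\le2q+\tau(G_p)$.

For the converse, suppose deleting $D$ makes $p$ a weak Condorcet winner, and restrict the vectors of $D$ to $Z_p$. Their sum is at least $\sigma$. Apart from the value votes of $\Phi_p$, every vote ranks at most one $c\in Z_p$ above $p$. We treat the votes of $D$ with such a $c$ as follows.
\begin{itemize}
\item If $c$ is a clause, replace the vector by $e_c$.
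\item If $c$ is a variable and $\beta$ is empty, replace it by the ``true'' vector of $c$, which is at least $e_c$.
\item If $c$ is a variable and $\beta$ is nonempty, the vote is $(c>*>h)$ for a helper $h$. Since $M(h,p)=0$, the set $D$ has at least as many votes with $h$ on top as with $h$ at the bottom. So we can pair this vote with its own vote of $D$ that has $h$ on top, and hence is at most $0$ on $Z_p$. Replace the pair by the ``true'' vector of $c$ and by $e_y$, where $y$ is the clause containing $\neg c$. These two sum to at least $e_c$.
\end{itemize}
Drop the remaining vectors that are at most $0$. The result is sufficient and has size at most $|D|$. So $\del(p)=2q+\tau(G_p)$, and symmetrically $\del(r)=2q+\tau(G_r)$.

\smallskip\noindent\emph{Case 2: $\F$ allows neither pattern.} Then our pattern is $[3,*]$ and $\sigma=\one$. Give each $c\in Z$ a new \emph{twin} $\bar c$. Take all value votes, and the vote $(\{o,c,\bar c\}>*)$ for each $o\in\{p,r\}$ and $c\in Z_o$. If $[*,1,1]$ is allowed, attach a $K$-cycle to each member of $Z$ and each twin. Finally, add at least one lift of each candidate so that, for some $\varphi_0$, we have $\varphi=\varphi_0+1$ on $Z$ and the twins, and $\varphi=\varphi_0$ elsewhere. Then $M(c,p)$ is $1$ on $Z$ and the twins, and $0$ elsewhere.

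To make $p$ a weak Condorcet winner we can delete $(\{r,c,\bar c\}>*)$ for each $c\in Z_r$, a lift of $\bar c$ for each $c\in Z_p$, and the votes given by the claim. Conversely, for each twin we must delete a vote that ranks it above $p$. Such a vote ranks no other twin and no member of $Z_p$ above $p$. The other deleted votes yield a sufficient multiset by the first two replacements of Case 1. So $\del(p)=|Z|+2q+\tau(G_p)$, and symmetrically for $r$.

\smallskip
In both cases, taking $G_r$ to be a copy of $G_p$ reduces Vertex Cover to the score problem. If $\F$ is not almost dichotomous, the cycles are present. By \eqref{e:cycle}, every $c\ne p,r$ then has $\del(c)\ge K-1>\del(p)$. So $p$ wins if and only if $\tau(G_p)\le\tau(G_r)$.
\end{proof}

\subsection{Formats Satisfying (H3)}

\begin{theorem}\label{t:bottom}
If $\F$ satisfies (H3), then $\F$-YoungScore is \np-complete. If, in addition, $\F$ is not almost dichotomous, then $\F$-YoungWinner is \np-hard and {\rm coNP}-hard.
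\end{theorem}

\begin{proof}
A vote with an allowed pattern $[*,\beta]$ and with $p$ in the first class below the bulk has vector $\one-w$. Here $w$ is $1$ at the candidates tied with $p$, $2$ at those below $p$, and $0$ elsewhere. Call such a $w$ \emph{realizable}. We first show that the following \emph{discarding problem} is NP-hard. Given a list of realizable vectors on a set $Y$, demands $d\in\{1,2\}^Y$, and $k\ge2$, can we discard exactly $k$ vectors so that the rest sum to at least $d$?

We reduce from Exact Cover by 3-Sets~\cite{gj}, with $3q$ elements and $N\ge q+2$ sets (repeat a set if necessary). Each element has demand $1$. If a pattern with $|\beta|=4$ is allowed, represent each set by a realizable vector with that set as its support, and take $k=N-q$.

Otherwise we use a four-vote gadget modeled on one from~\cite{hhs}. For each set $\{x,y,z\}$, add new elements $g,h$ with demands $2,1$, and the vectors
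\[
e_g+\lambda e_x,\qquad e_g+\lambda e_y,\qquad e_h+\lambda e_z,\qquad 2e_g+\mu e_h.
\]
Take $(\lambda,\mu)=(2,1)$ if $[*,2,1]$ is allowed, and $(1,2)$ otherwise. By (H3) these vectors are realizable. Let $k=3N-2q$, so that $N+2q$ vectors remain. Given an exact cover, retain the first three vectors for its sets and the last vector for all other sets. Conversely, the demands at $g$ and $h$ force each gadget to retain its last vector or all of its first three. So a gadget that covers $j$ original elements retains at least $1+2j/3$ vectors, with equality only if $j\in\{0,3\}$. The numbers $j$ sum to at least $3q$. Equality must therefore hold throughout, which gives an exact cover.

We now turn an instance of the discarding problem into an election. Let $W$ denote the sum of the list, let $\delta=2+\max_cW(c)$, and let $K=k+\delta+2$. Append $f=2K+k+2$ realizable vectors, each supported on its own new element of demand $1$, and update $Y$ and $W$. This is possible because $[*,2]$ or $[*,1,1]$ is allowed. The new vectors cannot be discarded, so the answer is unchanged.

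The candidates are $p$, $r$, the members of $Y$, and three \emph{guards}. There is one \emph{list vote} for each vector. If $\F$ is not almost dichotomous, attach a $K$-cycle to each member of $Y$ and each guard. Set $d=W=0$ on guards and helpers. At this point every $c\ne p,r$ has $M(c,p)\ge f-W(c)-2K=k+2-W(c)$. So we can add vetoes of these candidates until
\begin{equation}\label{e:discard}
M(c,p)=k+d(c)-W(c)\qquad(c\ne p,r).
\end{equation}
Now $-\kappa(c,p)$ is the number of list vectors with a $2$ at $c$, which is at most $W(c)$. Thus $\varphi(c)-\varphi(p)$ lies between $k-W(c)$ and $k+2$, and equals $k$ on helpers. If the cycles are present, \eqref{e:cycle} gives $\del(c)\ge k+2$ for all $c\ne p,r$.

Let $\varphi^*=\max_{c\ne r}\varphi(c)$. Since $\varphi(p)\le-f$, we have $\varphi^*\le\varphi(p)+k+2\le0$. Choose $k'\in\{k,k+1\}$ and add $k'-\varphi^*\ge k'$ vetoes of $r$. The largest margin against $r$ is then $k'$, and deleting one of these vetoes lowers all margins against $r$. So $\del(r)=k'$. Also $M(r,p)=\varphi^*-k'-\varphi(p)\le2\le k$.

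Each guard beats $p$ by $k$, so $\del(p)\ge k$. If deleting $k$ voters suffices, each of them ranks all three guards above $p$, and so casts a list vote. By \eqref{e:discard}, deleting $k$ list votes leaves each $c\ne p,r$ with margin $d(c)$ minus the sum of the remaining list vectors at $c$. It leaves $r$ with margin at most $0$. So $\del(p)\le k$ if and only if the discarding instance is positive, and the score problem is NP-hard.

Suppose the cycles are present. With $k'=k$, candidate $p$ wins if and only if the instance is positive. With $k'=k+1$, candidate $r$ wins if and only if it is negative.
\end{proof}

One might expect these winner problems to be \thetatwo-complete as well. The next theorem shows that in general they are not, unless the polynomial hierarchy collapses.

\begin{theorem}\label{t:bh}
Suppose that for some constant $h$, every shape in $\F$ has at most $h$ candidates outside its top class. Then Young scores in $\F$-elections can be approximated within an additive constant in polynomial time, and $\F$-YoungWinner can be decided with a constant number of \np\ queries. In particular, it is not \thetatwo-hard unless the polynomial hierarchy collapses.
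\end{theorem}

\begin{proof}
We use two standard results. The Beck--Fiala theorem~\cite{bf} says that if the columns of $A$ have $\ell_1$-norm at most $s$, then every $x\in[0,1]^n$ can be rounded to a 0/1 vector $y$ with $\|A(y-x)\|_\infty\le2s$. The sensitivity theorem of Cook et al.~\cite{cgst} concerns an integer matrix $A$ with $\nu$ columns and subdeterminants at most $\Lambda$ in absolute value. It implies that if $Az\le b''$ has an integer solution, then it has one within $\ell_\infty$-distance $\nu\Lambda(\|b'-b''\|_\infty+2)$ of any given integer solution of $Az\le b'$.

Keep all voters with $p$ in their top class. We must then choose as many other voters as possible with load at most some $b\ge0$. These voters have $u_v=\one-w_v$, where $w_v\ge0$ and $\|w_v\|_1\le2h$. Let $x$ be an optimal solution of the linear relaxation, with value $t$. We show that the integer optimum is at least $t-O(1)$.

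Let $X$ be the set of candidates $c$ with $\sum_vx_vw_v(c)>t/2$. Then $|X|\le4h$, and outside $X$ the load of $x$ is at least $t/2$. Let $\Gamma$ be a constant chosen below. We may assume $t>\Gamma$. Since $b\ge0$, the vector $(1-\Gamma/t)x$ is feasible, and it has slack at least $\Gamma/2$ outside $X$. Round it by Beck--Fiala, using the columns $(1,w_v)$. This gives a set $S$ whose size and loads differ from the fractional ones by at most $\Delta=8h+4$.

Group the voters of $S$ by the restriction of $u_v$ to $X$. Consider the system that chooses how many voters to retain from each group, subject only to the load constraints on $X$. Its matrix has bounded dimensions and entries. Retaining nobody is a solution, and retaining everybody violates each constraint by at most $\Delta$. By the sensitivity theorem, we can satisfy the constraints on $X$ by removing at most $\gamma$ voters, where $\gamma$ depends only on $h$. Each removal raises any other load by at most one. With $\Gamma=2(\Delta+\gamma)$, the result is feasible and has at least $t-\Gamma-\Delta-\gamma$ voters.

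So we can confine both the score of $p$ and the maximum score to intervals of constant length. A constant number of NP queries, of the forms ``does $p$ have score at least $j$?'' and ``does some candidate have score at least $j$?'', then decide whether $p$ wins. This places the problem in a fixed level of the Boolean hierarchy. If it were \thetatwo-hard, the Boolean hierarchy would collapse, and so would the polynomial hierarchy~\cite{kadin}.
\end{proof}

\section{Borderline Formats}

Together with Theorem~\ref{t:alg}, the following result completes the proof of Theorem~\ref{t:main}. The idea is that a runner-up voter and a heavy voter can have combined vector $(2e_a-\one)+(\one-2e_a-2e_s)=-2e_s$. Such a pair makes room for exactly two edges at $s$, which lets us count red edges.

\begin{theorem}
If $\F$ allows $[1,1,*]$ and a heavy pattern, then Exact Matching many-one reduces to both $\F$-YoungScore and $\F$-YoungWinner.
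\end{theorem}

\begin{proof}
Let $G=(Y_0,E)$ be a simple graph with $\rho$ red edges. We may assume that $|Y_0|$ is even and positive and that $0\le j\le\rho$. Put
\[
\theta=\rho-j,\qquad k=2\theta+|E|-|Y_0|/2.
\]
By adding a large clique of even order without red edges, we may assume $k\ge|Y_0|$. Subdivide each red edge once. Let $G'$ be the resulting graph, $Y_1$ the set of new vertices, and $Y=Y_0\cup Y_1$.

The candidates are $p$, $r$, $a$, the members of $Y$, and $2k+1$ guards. We start with the following voters.
\begin{itemize}
\item For each edge $xy$ of $G'$, one \emph{edge voter} voting $(x>y>*)$.
\item For each $s\in Y_1$, one heavy voter with vector $\one-2e_a-2e_s$.
\item $k+\rho+1$ runner-up voters voting $(a>p>*)$.
\end{itemize}
Lifts, vetoes, and $[*,1,1]$ are all allowed. Using tilts $(*>x>y)$, attach a $K$-cycle with $K=k+|Y_0|+1$ to each member of $Y$ and each guard. Then add vetoes of $a$, and lifts and vetoes of the candidates other than $a,p,r$, until
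\[
M(c,p)=
\begin{cases}
-\theta & \text{if }c=a,\\
\theta+\deg(c)-1 & \text{if }c\in Y_0,\\
\theta & \text{if $c$ is in $Y_1$, a guard, or a helper.}
\end{cases}
\]

We have $\kappa(a,p)=k+1$, and $\kappa(s,p)=-1$ for $s\in Y_1$. All other values $\kappa(c,p)$ are $0$. By \eqref{e:potential}, each guard beats $a$ by $2\theta+k+1$. For $c\ne a,p,r$, the difference $\varphi(c)-\varphi(p)$ is within $|Y_0|$ of $\theta$, and it equals $\theta$ on helpers. So \eqref{e:margin} and \eqref{e:cycle} give $\del(c)>k$ for all $c\ne p,r$.

Let $\varphi^*=\max_{c\ne r}\varphi(c)$, which is at least $\varphi(p)=k+1$. Add $\varphi^*$ lifts and $k$ vetoes of $r$. As in Theorem~\ref{t:bottom}, $\del(r)=k$. Moreover $M(r,p)\le\theta+|Y_0|-k\le\theta$. Thus $p$ wins if and only if $\del(p)\le k$. We show that this holds if and only if $G$ has a perfect matching with exactly $j$ red edges.

Given such a matching, delete the $\theta$ heavy voters of the unmatched red edges, and all edge voters that come from unmatched edges of $G$. There are $|E|-|Y_0|/2+\theta$ of the latter, so we delete $k$ voters in all. Afterwards $r$ has margin at most $0$ over $p$, and all other candidates have margin exactly $0$.

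Conversely, suppose deleting a set $D$ of at most $k$ voters suffices. Let $D$ consist of $t$ heavy voters, $\ell$ runner-up voters, and $g$ other voters. Each of the other voters ranks at most two candidates above $p$, and none ranks $a$ above $p$. The constraint at $a$ gives $t-\ell\le\theta$. If $t-\ell<\theta$, then each of the $2k+1$ guards must be ranked above $p$ by one of the $g\le k$ other voters, which is impossible. So $t-\ell=\theta$. Summing the constraints over $Y$ gives
\[
\theta|Y|-2t+2g\ \ge\ \theta|Y|+2|E|-|Y_0|.
\]
Hence
\[
|D|=t+\ell+g\ \ge\ 2t+\ell+|E|-|Y_0|/2\ =\ k+3\ell.
\]
It follows that $\ell=0$ and $t=\theta$, that all $g$ other voters are edge voters, and that every constraint on $Y$ is tight. So exactly one undeleted edge meets each vertex of $Y_0$. At $s\in Y_1$, both edges are deleted if the heavy voter of $s$ is deleted, and neither is deleted otherwise. The undeleted edges therefore describe a perfect matching of $G$ with $\rho-\theta=j$ red edges.
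\end{proof}

\section{Future Work}

Our classification is complete up to Turing equivalence. We have not determined the exact many-one complexity of the winner problem for hard formats that are not almost dichotomous and satisfy only (H3). For those covered by Theorem~\ref{t:bh}, it would be interesting to know which level of the Boolean hierarchy is reached, and whether this level grows with the number of candidates a voter may rank at the bottom.

The same classification question can be asked for strongYoung, where a Condorcet winner is required. The answer will differ unless $\p=\np$, since that winner problem is \thetatwo-complete already for dichotomous votes~\cite{fh}.

\end{document}
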